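# Optimal Guarantees for Convex Surrogate Minimizers over Arbitrary Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well halfspaces with margin $\gamma$ can be learned by minimizing a convex surrogate loss over $m$ arbitrary features, or over a kernel ball of radius $\sqrt m$. In the agnostic setting, the best approximation ratio is $\Theta(1+1/(\gamma\ln m))$. We identify its leading constant and show that the hinge loss attains it. The earlier lower bound for finite-dimensional feature maps, due to Daniely, Linial and Shalev-Shwartz, was of order $1/\sqrt\gamma$, up to logarithms.

We then show that, under Massart noise of rate $\eta$, the best excess error is $\Theta(\min\{1,\eta/(\gamma\ln m)\})$ for $\ln m$ up to order $1/\gamma$. The lower bound holds, with a universal constant, for all convex losses and all convex hypothesis sets containing zero. Thus, at a constant noise rate, surrogate minimization needs $\exp(\Omega(1/\gamma))$ features even to learn weakly, although the problem can be solved in polynomial time. One of our proofs uses the pointwise transformation behind $\mathcal H$-consistency bounds.

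## 1. Introduction

A standard way to learn a classifier is to fix a feature map and minimize a convex surrogate loss over linear functions of the features. With the original coordinates as features, label noise can defeat this method even when the target is a halfspace with a margin (Long and Servedio, 2010; Ben-David et al., 2012; Diakonikolas et al., 2019). With sufficiently rich features, it is consistent (Zhang, 2004; Bartlett et al., 2006). How many features does it take to pass from the first situation to the second?

Daniely et al. (2014) studied this question in the agnostic setting. For polynomially many features, they left the best approximation ratio between $1/\sqrt\gamma$ and $1/\gamma$, up to logarithms. For kernels, they left a polylogarithmic gap. Under Massart noise, Diakonikolas et al. (2019) ruled out convex surrogates for linear predictors, but their result does not cover feature maps.

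We answer the question in both settings. The upper bounds in the table require $m$ to exceed a fixed polynomial in $d/\gamma$, where $d$ is the input dimension. The lower bounds need only $d=O(\ln(m/\gamma))$.

| Setting | Earlier lower bound | This paper |
|---|---|---|
| Agnostic ratio, $m$ features | $\frac{1}{\sqrt\gamma\,\mathrm{polylog}(m/\gamma)}$, Lipschitz losses | $\Theta\big(1+\frac1{\gamma\ln m}\big)$, sharp constant |
| Agnostic ratio, kernels | $\frac1{\gamma\,\mathrm{polylog}\,m}$ | the same |
| Massart noise | $\min\{1,\eta/\gamma\}$, linear predictors | $\Theta\big(\min\{1,\frac{\eta}{\gamma\ln m}\}\big)$, any feature map |

Our pointwise arguments resemble the method of Awasthi et al. (2022), whose transformation we use in Theorem 2. They compare conditional regrets at a single point, taking into account the values that the hypothesis set $\mathcal H$ can reach there, and then integrate. What this comparison misses is the *minimizability gap*. We add to the conditional risks linear terms whose sum vanishes on $\mathcal H$. This changes no risk, but it lets a pointwise analysis locate the minimizers. Under Massart noise, it yields two distributions with conflicting labels and a common surrogate minimizer.

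Section 4 gives general theorems for arbitrary hypothesis sets. We apply them to the agnostic setting in Section 5 and to Massart noise in Section 6. Related work is discussed in Appendix A, and the proofs are in Appendices B–G.

## 2. Preliminaries

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, let $S$ be its boundary, and let $\mu$ be the uniform distribution on $S$. Labels lie in $\{-1,+1\}$, and $\operatorname{sign}(0)=+1$. For a distribution $\mathcal D$, we write $\mathcal R(h)=\mathbb P[\operatorname{sign}h(x)\ne y]$ and denote the Bayes error by $\mathcal R^*$. For a convex $\Phi:\mathbb R\to\mathbb R$, the *surrogate risk* and the *estimation error* are
$$\mathcal R_\Phi(h)=\mathbb E\,\Phi(yh(x)),\qquad \mathcal E_\Phi(h)=\mathcal R_\Phi(h)-\inf_{h'\in\mathcal H}\mathcal R_\Phi(h').$$

The *conditional risk* is $\mathcal C_\Phi(z,t)=t\Phi(z)+(1-t)\Phi(-z)$. We call $\Phi$ *calibrated* if it is nonnegative, differentiable at $0$, and $\Phi'(0)<0$. In that case
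$$\mathcal T_\Phi(2t-1)=\inf_{z<0}\mathcal C_\Phi(z,t)-\inf_{z}\mathcal C_\Phi(z,t)$$
is positive for $t>1/2$. The hinge loss is $\Phi(z)=\max\{0,1-z\}$.

The agnostic benchmark is the best margin error,
$$\mathrm{OPT}_\gamma=\inf_{\|w\|\le1,\ b\in\mathbb R}\mathbb P[y(w\cdot x+b)\le\gamma].$$
For $\eta\in(0,1/2)$, let $\mathcal P_{\gamma,\eta}$ be the set of distributions for which some such $(w,b)$ satisfies, almost surely,
$$|w\cdot x+b|>\gamma\quad\text{and}\quad\mathbb P[y\ne\operatorname{sign}(w\cdot x+b)\mid x]\le\eta .$$
These distributions have $\mathrm{OPT}_\gamma\le\mathcal R^*\le\eta$.

## 3. Estimation error bound definitions

**Definition 1 (Size).** A hypothesis set has *dimension at most $m$* if it lies in the span of $m$ bounded Borel functions. It has *norm at most $\Lambda$* if it lies in
$$\{x\mapsto\langle a,\phi(x)\rangle+b:\ \|a\|\le\Lambda,\ b\in\mathbb R\}$$
for a Borel map $\phi$ into the unit ball of a separable Hilbert space. It has *size at most $m$* if it has dimension at most $m$ or norm at most $\sqrt m$.

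The hypothesis set may depend on $d$, $\gamma$ and $\eta$, but not on the distribution.

**Definition 2 (Approximation ratio).** The pair $(\Phi,\mathcal H)$ has *ratio* $r$ if there is a function $f$ with $f(0)=0$ such that, for all distributions and all $h\in\mathcal H$,
$$\inf_{\theta\in\mathbb R}\mathcal R(h-\theta)\le r\,\mathrm{OPT}_\gamma+f(\mathcal E_\Phi(h)).$$

**Minimizability gap.** The gap $\mathcal M_{\Phi,\mathcal H}$ is the best risk in $\mathcal H$ minus the expectation of the best conditional risk in $\mathcal H$. When $\mathcal H$ contains the constants, the general bound of Awasthi et al. (2022) gives
$$\mathcal R(h)-\mathcal R^*\le\mathcal E_{\rm hinge}(h)+\mathcal M_{{\rm hinge},\mathcal H}.\tag{1}$$
Our upper bounds control this gap through the range of a comparator. Our lower bounds use two kinds of measures that $\mathcal H$ cannot detect.

**Definition 3 (Matching pair).** Finitely supported distributions $P_+,P_-$ on $\mathcal X$ form a *matching pair with slack $\xi$ and cost $\nu$* if $|\mathbb E_{P_+}h-\mathbb E_{P_-}h|\le\xi$ for all $h\in\mathcal H$ and, for some unit vector $w$,
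$$\tfrac12P_+[w\cdot x\le\gamma]+\tfrac12P_-[w\cdot x\ge-\gamma]\le\nu.$$

**Definition 4 (Twin witness).** Let $w,w'$ be unit vectors and let $Z\subset\mathcal X$ be a finite set on which $|w\cdot x|,|w'\cdot x|>\gamma$. Put $c(x)=\operatorname{sign}(w\cdot x)$, $c'(x)=\operatorname{sign}(w'\cdot x)$ and $N=\{x\in Z:c(x)\ne c'(x)\}$. A function $\psi:Z\to\mathbb R\setminus\{0\}$ is a *twin witness with slack $\xi$ and cost $\nu$* if $c\psi>0$ on $N$ and
$$\sum_N|\psi|=1,\qquad\sum_{Z\setminus N}|\psi|\le\nu,\qquad\Big|\sum_Z\psi h\Big|\le\xi\quad\text{for all }h\in\mathcal H.$$

## 4. General theorems

We say that $\mathcal H$ *has range $B\ge1$* if, for every $(w,b)$ with $\|w\|\le1$, some $h\in\mathcal H$ satisfies $|h|\le B$ on $\mathcal X$ and $yh(x)\ge1$ whenever $y(w\cdot x+b)>\gamma$.

**Theorem 1 (Range bound).** *If $\mathcal H$ has range $B$, then for every distribution and every $h\in\mathcal H$,*
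$$\max\Big\{\mathcal R(h),\ 2\inf_\theta\mathcal R(h-\theta)\Big\}\le(1+B)\,\mathrm{OPT}_\gamma+\mathcal E_{\rm hinge}(h).$$

The next theorem uses the transformation $\mathcal T_\Phi$ in the reverse direction: a small estimation error forces a large classification error.

**Theorem 2 (Matching bound).** *Let $\Phi$ be calibrated, let $t\in(1/2,1)$, and let $b$ minimize $\mathcal C_\Phi(\cdot,t)$. There are $L,\beta\ge0$, depending only on $\Phi$ and $t$, such that the following holds.*

*Suppose that $\mathcal H$ contains the constants and has a matching pair with slack $\xi$ and cost $\nu$. For every $\lambda\in(0,1/2]$, there is a distribution with $\mathbb P[y=1]=t$ and $\mathrm{OPT}_\gamma\le2t\nu+\lambda$ on which every $h\in\mathcal H$ satisfies*
$$\mathcal R(h)\ge(1-\lambda)(1-t)\left(1-\frac{2(\mathcal E_\Phi(h)+L\xi)}{\beta+\lambda\mathcal T_\Phi(2t-1)}\right).$$
*If $\Phi$ is strictly convex on $(-\infty,0]$, then $\beta>0$. If $\xi=0$ and $b$ is unique, every surrogate minimizer equals $b$ on the support.*

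Under Massart noise, the labels are correlated with the target's linear function, so they cannot be made invisible to $\mathcal H$. We instead make the difference between two labelings invisible.

Call $(\Phi,\mathcal H)$ a *convex method* if $\Phi$ and $\mathcal H$ are convex, $0\in\mathcal H$, and either $\Phi$ is bounded below or $\sup_{h\in\mathcal H}|h(x)|<\infty$ for every $x$. This includes non-monotone losses, and also linear and leaky losses over bounded sets.

**Theorem 3 (Twin bound).** *Let $(\Phi,\mathcal H)$ be a convex method having a twin witness with slack $\xi$ and cost $\nu\le1/4$. Then there are $\mathcal D,\mathcal D'\in\mathcal P_{\gamma,\eta}$ such that:*

1. *the excess errors $\mathcal R-\mathcal R^*$ of any classifier under $\mathcal D$ and $\mathcal D'$ sum to at least $\eta/(\eta+24\nu)$;*
2. *$\inf_{h\in\mathcal H}\max\{\mathcal E^{\mathcal D}_\Phi(h),\mathcal E^{\mathcal D'}_\Phi(h)\}\le4L\xi$, where $L$ depends only on $\Phi$ and $\eta$.*

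Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C. When $\xi=0$, no constant in Theorem 3 depends on the loss. It therefore also covers losses tuned to $\gamma$ and $\eta$.

## 5. Guarantees in the agnostic setting

### 5.1 The optimal ratio function

**Definition 5 (Ratio function).** For $\tau>0$, let $\kappa(\tau)$ be the supremum of $\inf_{u\ge1}f(u)$ over odd entire functions $f$ that are real on $\mathbb R$ and satisfy $|f(z)|\le e^{\tau|\operatorname{Im}z|}$. Put
$$\alpha(\tau)=\frac{1+\kappa(\tau)}{2\kappa(\tau)}.$$

**Lemma 1.** *The supremum is attained. The function $\kappa$ is nondecreasing, tends to $1$ at infinity, and satisfies $\frac14\min\{\tau,1\}\le\kappa(\tau)\le\min\{\tau,1\}$. Hence $\alpha(\tau)=\Theta(1+1/\tau)$. Moreover, $\alpha((1-\delta)\tau)/\alpha(\tau)\to1$ as $\delta\to0$, uniformly in $\tau$.*

In the rest of this section,
$$\tau=\frac2\pi\,\gamma\ln m.$$

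### 5.2 Positive results

**Theorem 4 (Upper bound).** *For each $\delta\in(0,1)$ there is $C$ such that the following holds for $\gamma\le1/C$ and $m\ge\gamma^{-C}$. Let $\rho=1-\delta/2$. The hypothesis set of norm $\sqrt m$ defined by the kernel $(1-\rho)/(1-\rho\,x\cdot x')$ has a range $B$ with*
$$\frac{1+B}2\le(1+\delta)\,\alpha((1-\delta)\tau).$$
*If $m\ge(d/\gamma)^C$, the same holds for some linear space of dimension at most $m$ containing the constants.*

Lemma 1 and Theorem 4 are proved in Appendix D.

### 5.3 Negative results

**Theorem 5 (Tightness).** *For each $\delta\in(0,1/2)$ there is $C$ such that the following holds for $\gamma\le1/C$, $m\ge\gamma^{-C}$, $d\ge C\ln m$, and every $\mathcal H$ of size at most $m$. In each part, the distribution satisfies*
$$\mathrm{OPT}_\gamma\le\frac{1+\delta}{2\alpha((1+\delta)\tau)}.$$

1. *Suppose $0\in\mathcal H$. There is a distribution with balanced labels on which $\mathcal E_\Phi(0)\le|s|\gamma^3$ for every convex $\Phi$ and every $s\in\partial\Phi(0)$. If $\mathcal H$ has dimension at most $m$, then $\mathcal E_\Phi(0)=0$.*
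2. *Suppose $\mathcal H$ contains the constants and $\Phi$ is calibrated, and allow $C$ to depend on $\Phi$. There is a distribution on which every $h$ with $\mathcal E_\Phi(h)\le\gamma/C$ has $\mathcal R(h)\ge1/2-\delta$. If $\Phi$ is strictly convex on $(-\infty,0]$, then $\mathcal E_\Phi(h)\le1/C$ suffices. If $\mathcal H$ has dimension at most $m$, every minimizer is constant on the support.*

The proof is in Appendix F. Theorems 1, 4 and 5, together with Lemma 1, give the following.

**Corollary 1.** *Let $\gamma\to0$, with $\ln(d/\gamma)=o(\ln m)$ and $\ln m=o(d)$. The best ratio over all convex losses and all hypothesis sets of dimension at most $m$ containing $0$ is*
$$(1+o(1))\;\alpha\!\left(\tfrac2\pi\gamma\ln m\right),$$
*and the hinge loss attains it.*

For kernels, the same value is optimal among bounds that remain informative at estimation error $|s|\gamma^3$. With $\delta$ fixed, the theorems give the order $1/(\gamma\ln(1/\gamma))$ when $m$ is a sufficiently large polynomial in $1/\gamma$.

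Daniely et al. (2014) let the learner return any $h$ with $\mathcal E_\Phi(h)\le\sqrt\gamma$. Part 2 covers this tolerance for the logistic, exponential and quadratic losses. For the hinge loss, it covers only tolerance of order $\gamma$.

## 6. Guarantees under Massart's noise condition

**Theorem 6 (Negative result for Massart noise).** *There is a universal constant $C$ such that the following holds. Let $m\ge2$, $d\ge C\ln(m/\gamma)$ and $\gamma\ln(m/\gamma)\le1/C$. For every convex method of size at most $m$ and every $\eta\in(0,1/2)$, there are $\mathcal D,\mathcal D'\in\mathcal P_{\gamma,\eta}$ on which the excess errors of any classifier sum to at least*
$$\frac{\eta}{\eta+C\gamma\ln(m/\gamma)}.$$
*If $\mathcal H$ has dimension at most $m$, the two surrogate risks have a common minimizing sequence in $\mathcal H$. If $\mathcal H$ has norm at most $\sqrt m$, part 2 of Theorem 3 holds with $\xi=(\gamma/m)^3$.*

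The proof is in Appendix G. In the finite-dimensional case, a common exact minimizer exists whenever $\mathcal H$ is a linear space or is compact. If $\Phi$ is also strictly convex, minimizers are unique on the supports, so no choice among minimizers avoids the bound.

Conversely, Theorems 1 and 4 give $\mathcal R(h)\le O(\eta/(\gamma\ln m))+\mathcal E_{\rm hinge}(h)$ on $\mathcal P_{\gamma,\eta}$ when $\gamma\ln m\le1$. Combining the two bounds gives the following.

**Corollary 2.** *For a universal $C$, let $\gamma\le1/C$ and $(d/\gamma)^C\le m\le\exp(\min\{d,1/\gamma\}/C)$. Among convex methods of dimension at most $m$, the best limiting excess error guaranteed on $\mathcal P_{\gamma,\eta}$ for all minimizing sequences is*
$$\Theta\!\left(\min\left\{1,\frac{\eta}{\gamma\ln m}\right\}\right).$$

For $d\ge1/\gamma$, Theorem 6 shows that error at most $1/2-\delta$ requires $\ln(m/\gamma)=\Omega(\delta\eta/\gamma)$. Algorithms that use a sequence of convex objectives reach error $\eta+\epsilon$ in time polynomial in $d$, $1/\gamma$ and $1/\epsilon$ (Diakonikolas et al., 2019; Diakonikolas and Zarifis, 2024). Restricting to a single convex objective of the form studied here therefore has an exponential cost.

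Through (1), the theorem also bounds the worst-case minimizability gap from below. At a constant noise rate, no design of $\exp(o(1/\gamma))$ features makes this gap small.

## 7. Conclusion

The quantity $\gamma\ln m$ governs what convex surrogate minimization can guarantee for margin halfspaces, under both agnostic and Massart noise. In the agnostic setting, the optimal guarantee is given by a one-dimensional extremal problem. Our lower bounds concern feature maps fixed in advance. They leave open the leading constant under Massart noise, and the behavior of coarse approximate minimizers of the hinge loss.

## References

- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. $\mathcal H$-consistency estimation error of surrogate loss minimizers. arXiv:2205.08017, 2022.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
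- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.
- A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. NIPS, 2012.
- R. Boas. *Entire Functions*. Academic Press, 1954.
- G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024.
- A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.
- I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.
- I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. NeurIPS, 2024.
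- A. Eremenko and P. Yuditskii. Uniform approximation of sgn $x$ by polynomials and entire functions. *J. Anal. Math.*, 2007.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- D. Helmbold, J. Kivinen and M. Warmuth. Relative loss bounds for single neurons. *IEEE Trans. Neural Networks*, 1999.
- A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Comput. Complexity*, 2010.
- T. Lee and A. Shraibman. An approximation algorithm for approximation rank. CCC, 2009.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. NIPS, 2011.
- R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.
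- S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
- T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 2004.

## Appendix A. Related Work

For linear predictors, Long and Servedio (2011) and Ben-David et al. (2012) showed that the best ratio of a convex surrogate is $\Theta(1/\gamma)$. Theorem 1 combines the usual hinge comparison, as in the latter work, with the random threshold of Kalai et al. (2008). The kernel in Theorem 4 is that of Shalev-Shwartz et al. (2011). Birnbaum and Shalev-Shwartz (2012) used a kernel method to obtain ratio $O(1/(\gamma\sqrt{\ln(1/\gamma)}))$ in polynomial time.

The closest work is that of Daniely et al. (2014). Their finite-dimensional bound assumes $\ln m=o(\gamma^{-1/8})$. Their kernel bound assumes $\ln m=o(\gamma^{-2/7})$, where $m$ is a sample size that they show controls the norm. We take from them the averaging over the target direction, the Legendre expansion and the use of John's theorem. Exact matching of feature means and a conformal map give our sharper bounds.

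Approximate rank was connected to agnostic learning by Klivans and Sherstov (2010), and to factorization norms by Lee and Shraibman (2009). Definition 5 is a version of the extremal problem studied by Eremenko and Yuditskii (2007).

Under Massart noise, Diakonikolas et al. (2019) proved the $\Omega(\min\{1,\eta/\gamma\})$ lower bound for linear predictors and gave a polynomial-time learner. Its sample complexity for margin halfspaces was improved by Chandrasekaran et al. (2024) and by Diakonikolas and Zarifis (2024). The auxiliary loss in Appendix C is a truncated matching loss in the sense of Helmbold et al. (1999). Lemma 6 is a variant of the normalizations of Maronna (1976) and Forster (2002).

## Appendix B. Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** For $\theta$ uniform on $[-1,1]$ and any $z,y$, both $\mathbb 1[\operatorname{sign}z\ne y]$ and $2\,\mathbb P_\theta[\operatorname{sign}(z-\theta)\ne y]$ are at most $\max\{0,1-yz\}$. So the left side of the theorem is at most $\mathcal R_{\rm hinge}(h)$.

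The hypothesis associated with $(w,b)$ has hinge loss at most $(1+B)\mathbb 1[y(w\cdot x+b)\le\gamma]$. Hence $\inf_{\mathcal H}\mathcal R_{\rm hinge}\le(1+B)\mathrm{OPT}_\gamma$. ∎

**Proof of Theorem 2.** The function $\mathcal C_\Phi(\cdot,t)$ is coercive and has negative derivative at $0$. So $b$ exists and is positive. Put $C^*=\mathcal C_\Phi(b,t)$. Since $0$ is a subgradient at $b$, there is $\ell\in\mathbb R$ such that, for all $z$,
$$t\big(\Phi(z)-\Phi(b)\big)+\ell(z-b)\ge0,\qquad V(z):=(1-t)\big(\Phi(-z)-\Phi(-b)\big)-\ell(z-b)\ge0.$$
Let $L=|\ell|$ and $\beta=V(0)$. The function $V$ is convex and vanishes at $b>0$, so $V\ge\beta$ on $(-\infty,0)$. If $\Phi$ is strictly convex on $(-\infty,0]$, then $V$ is strictly convex on $[0,b]$ and $\beta>0$.

Let $P=(P_++P_-)/2$. Draw $y=+1$ with probability $t$. Then draw $x$ from $P_y$ with probability $1-\lambda$, and from $P$ otherwise. This gives $\mathrm{OPT}_\gamma\le2t\nu+\lambda$.

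Integrate the two inequalities against $P_+$ and $P_-$ respectively. The linear terms cancel up to $L\xi$, so
$$\mathcal R_\Phi(h)-C^*+L\xi\ge(1-\lambda)\mathbb E_{P_-}V(h)+\lambda\,\mathbb E_P[\mathcal C_\Phi(h,t)-C^*].\tag{2}$$
The right side is at least $\frac12(\beta+\lambda\mathcal T_\Phi(2t-1))P_-[h<0]$. The constant $b$ has risk $C^*$, so $\mathcal R_\Phi(h)-C^*\le\mathcal E_\Phi(h)$. The bound now follows from
$$\mathcal R(h)\ge(1-\lambda)(1-t)P_-[h\ge0].$$
If $\xi=0$, then (2) forces every minimizer to minimize $\mathcal C_\Phi(\cdot,t)$ at each point of the support. ∎

## Appendix C. Proof of Theorem 3

Write $A(z)=-\partial\Phi(z)$, a compact interval that is nonincreasing in $z$.

If $0\in A(0)$, then $h=0$ minimizes every surrogate risk, and we take the point masses at $(x,c(x))$ and $(x,c'(x))$ for some $x\in N$. If $A(0)\subset(-\infty,0)$, we replace $\Phi$ by $\Phi(-\,\cdot)$ and $\mathcal H$ by $-\mathcal H$. We may thus assume $A(0)\subset(0,\infty)$. Put $t_0=\eta/2$.

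**Step 1: a scale for the loss.** The subgradients of $\mathcal C_\Phi(\cdot,1-t_0)$ at $z$ are the numbers $t_0a_2-(1-t_0)a_1$ with $a_1\in A(z)$ and $a_2\in A(-z)$. They are negative for $z<0$. There are two cases.

- The function has a minimizer $B$. Then $B\ge0$, and there is $L>0$ with $t_0L\in A(B)$ and $(1-t_0)L\in A(-B)$.
- It has no minimizer, and we put $B=\infty$. All its subgradients are negative. Letting $z\to\infty$ gives $t_0\sup A\le(1-t_0)\inf A$, where the supremum and infimum run over all values of $A$. With $L=\sup A/(1-t_0)$, every $A(z)$ lies in $[t_0L,(1-t_0)L]$. Here $\Phi$ is unbounded below, so $\mathcal H$ is pointwise bounded.

We will use the following rule. Let $y\in\{\pm1\}$ and $z,s\in\mathbb R$ satisfy
$$ys\le0\ \text{ if }yz<B,\qquad ys\ge0\ \text{ if }yz>B.\tag{3}$$
Then there are a mass $0\le M\le|s|/(t_0L)$ and a flip probability $n\in\{0,\eta\}$ such that $s$ is a subgradient at $z$ of
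$$u\mapsto M\big[(1-n)\Phi(yu)+n\Phi(-yu)\big].$$
If $s=0$, take $M=0$. If $ys<0$, then $yz\le B$, so $A(yz)$ contains a number at least $t_0L$, and we take $n=0$. If $ys>0$, then $yz\ge B$, and we take $n=\eta$. In this case the bracket has a subgradient whose product with $y$ is at least
$$\eta(1-t_0)L-(1-\eta)t_0L=t_0L.$$

**Step 2: an auxiliary loss.** Let $a(z)$ be minus the right derivative of $\Phi$, clipped to $[t_0L,(1-t_0)L]$. Put
$$F_0(z)=\frac{a(-z)}{a(z)+a(-z)}.$$
This function is nondecreasing, equals $1-t_0$ for $z>B$, and equals $t_0$ for $z<-B$. Let $F$ agree with $F_0$ on $[-B,B]$, with $F=1$ to the right and $F=0$ to the left. The function $U(z)=\int_0^z(F-\frac12)$ is even and convex.

Consider $g\in\partial U(z)$, so that $\frac12+g\in[F(z-),F(z+)]$. If $|g|>\frac12-t_0$, then $|z|\ge B$ and $gz\ge B/4$.

If $|g|\le\frac12-t_0$, then $|z|\le B$ and $\frac12+g\in[F_0(z-),F_0(z+)]$. For such $z$, the one-sided limits of $a$ at $\pm z$ belong to $A(\pm z)$. By the intermediate value theorem, there are $a_1\in A(z)$ and $a_2\in A(-z)$, both in $(0,L]$, with
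$$\frac12+g=\frac{a_2}{a_1+a_2}.\tag{4}$$

**Step 3: the common minimizer.** For $x\in N$, put $U_x=U$. For $x\in Z\setminus N$, put $U_x(z)=\frac12|z-Bc(x)|$ if $B<\infty$, and $U_x(z)=-\frac12c(x)z$ otherwise.

Let $K\subset\mathbb R^Z$ be the closure of the restriction of $\mathcal H$ to $Z$. The objective $\sum_x|\psi(x)|U_x(z_x)$ has a minimizer $z\in K$, because either the objective is coercive or $K$ is compact. Hence there are $g_x\in\partial U_x(z_x)\subset[-\frac12,\frac12]$ with
$$\sum_x|\psi(x)|\,g_x\,(z'_x-z_x)\ge0\qquad\text{for all }z'\in K.\tag{5}$$
When $B=0$, we choose $z=0$ and $g=0$.

Call $x\in N$ *regular* if $|g_x|\le\frac12-t_0$. The other points of $N$ have total $|\psi|$-weight at most $2\nu$. Indeed, there are none if $B\in\{0,\infty\}$. Otherwise, take $z'=0$ in (5). The product $g_xz_x$ is nonnegative on $N$, at least $B/4$ at its non-regular points, and at least $-B/2$ on $Z\setminus N$. This gives the claim.

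**Step 4: the distributions.** We build two unnormalized distributions, with Bayes labels $c$ and $c'$. Their weighted conditional risks at $x$ will have the respective subgradients
$$s_x=|\psi(x)|g_x-\tfrac12\psi(x),\qquad s'_x=|\psi(x)|g_x+\tfrac12\psi(x)$$
at $z_x$. On $N$, the required subgradient is $|\psi|(g_x-\frac12)$ for the distribution with label $+1$, and $|\psi|(g_x+\frac12)$ for the one with label $-1$.

At a regular point, (4) achieves both with noise-free labels and the *same* mass $|\psi(x)|/(a_1+a_2)$. The regular points thus receive a common total mass
$$M_0\ge\frac{1-2\nu}{2L}\ge\frac1{4L}.$$

At the remaining points we use the rule from Step 1. Condition (3) holds for both distributions, for the following reasons.

- On $N$, the label times the required subgradient is at most $0$, and it equals $0$ when the label times $z_x$ exceeds $B$.
- Off $N$, we have $cg_x=-\frac12$ if $cz_x<B$, and $cg_x=\frac12$ if $cz_x>B$.

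Since $|s_x|,|s'_x|\le|\psi(x)|$, these points receive total mass at most $3\nu/(t_0L)=6\nu/(\eta L)$ in each distribution.

After normalization, both distributions belong to $\mathcal P_{\gamma,\eta}$. Any classifier errs at each regular point under one of them. Its two excess errors therefore sum to at least
$$\frac{M_0}{M_0+6\nu/(\eta L)}\ge\frac{\eta}{\eta+24\nu}.$$

Finally, (5) and the slack bound give $\sum_xs_x(z'_x-z_x)\ge-\xi$ for all $z'\in K$, and likewise for $s'$. So $z$ minimizes both unnormalized risks up to $\xi$, and both normalized risks up to $4L\xi$. Approximating $z$ by elements of $\mathcal H$ proves part 2. ∎

## Appendix D. Proof of Lemma 1 and Theorem 4

We use two classical facts (Boas, 1954). If an entire function of exponential type at most $\tau$ is bounded by $1$ on $\mathbb R$, then $|f(z)|\le e^{\tau|\operatorname{Im}z|}$ everywhere, and $|f'|\le\tau$ on $\mathbb R$.

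**Proof of Lemma 1.** Attainment follows from Montel's theorem, and monotonicity is immediate. The upper bound follows from $f(0)=0$, $|f'|\le\tau$ and $|f|\le1$. The increasing function
$$f(u)=\frac2\pi\int_0^{\tau u}\frac{1-\cos v}{v^2}\,dv$$
is admissible. It shows that $\kappa(\tau)\to1$. The integrand is at least $11/24$ on $[0,1]$, which gives the lower bound.

Replacing $f(u)$ by $f((1-\delta)u)$ gives $\kappa((1-\delta)\tau)\ge\kappa(\tau)-\delta\tau$. Together with the lower bound, this proves the last claim on every bounded range of $\tau$. For large $\tau$, the claim follows from $\kappa\to1$. ∎

**Proof of Theorem 4.** Put $\tau'=(1-\delta)\tau$, $\kappa=\kappa(\tau')$ and $\gamma'=\gamma-3\gamma^2$. For large $C$, we have $\kappa\ge\gamma/4$. Let $f$ attain $\kappa$.

For $|b|>1$, the constant $\operatorname{sign}b$ meets the range requirement. For $|b|\le1$, define
$$g_b(z)=\frac1\kappa\,f\!\left(\frac{\operatorname{artanh}(\rho z)+\operatorname{artanh}(\rho b)}{\rho\gamma'}\right),\qquad|z|<1/\rho.$$
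On $[-1,1]$, we have $|g_b|\le1/\kappa$. Since $\operatorname{artanh}'\ge1$, we also have $yg_b(t)\ge1$ whenever $y(t+b)\ge\gamma'$.

The function $\operatorname{artanh}$ maps the unit disc to the strip $|\operatorname{Im}\zeta|<\pi/4$. Hence $|g_b|\le K:=\kappa^{-1}\exp(\pi\tau'/(4\rho\gamma'))$, and the Taylor coefficients of $g_b$ satisfy $|c_j|\le K\rho^j$.

The kernel has feature map $\phi(x)=\bigoplus_j\sqrt{(1-\rho)\rho^j}\,x^{\otimes j}$. Thus $g_b(w\cdot x)=\langle a_{w,b},\phi(x)\rangle$, where
$$\|a_{w,b}\|\le\frac K{1-\rho}\le\Lambda_0:=\frac{8}{\delta\gamma}\,m^{(1-\delta/4)/2}\le\sqrt m$$
for large $C$. This gives range $1/\kappa$.

For the finite-dimensional claim, round $x$, $w$ and $b$ to $\gamma^2$-nets. This changes $w\cdot x+b$ by at most $3\gamma^2$. The Johnson–Lindenstrauss lemma preserves all inner products among $n$ vectors of norm at most $1$, up to an additive $\epsilon$, in dimension $O(\epsilon^{-2}\ln n)$. So all values $\langle a_{w,b},\phi(x)\rangle$ on the nets are preserved up to $\delta/2$ in dimension
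$$O\big(\Lambda_0^2\,d\ln(1/\gamma)/\delta^2\big)\le m-1.$$
Take the projected features of the rounded input, together with the constant function. Their span has range $B=(1/\kappa+\delta/2)/(1-\delta/2)$, and $(1+B)/2\le(1+\delta)\alpha(\tau')$. ∎

## Appendix E. Analytic Lemmas

Throughout, vector-valued maps are Borel and take values in a separable real Hilbert space.

**Lemma 2.** *Let $d\ge3$ and $\rho\in(0,1)$. Let $a,\phi$ be maps on $S$ with $\|a\|\le\Lambda$ and $\|\phi\|\le1$. Put $p(t)=\mathbb E\langle a(w),\phi(x)\rangle$, where $(w,x)$ is uniform among pairs with $w\cdot x=t$. There is an analytic function $F$ on $|z|<\rho$, real on the real axis, with $|F|\le\Lambda$ and*
$$|F(t)-p(t)|\le2\Lambda e^{-(d-1)(1-\rho)^2/8}\qquad(-\rho<t<\rho).$$

*Proof.* Averaging over $\{x\in S:w\cdot x=t\}$ multiplies spherical harmonics of degree $j$ by
$$P_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,Y\big)^j,$$
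where $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. These are the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012). Expanding $a$ and $\phi$ in harmonics gives $p=\sum_jc_jP_j$, and Cauchy–Schwarz gives $\sum_j|c_j|\le\Lambda$. Define
$$F(z)=\sum_jc_j\,\mathbb E\Big[\big(z+i\sqrt{1-z^2}\,Y\big)^j\,\mathbb 1\big[|Y|\le(1-\rho)/2\big]\Big].$$
On the retained event, the base has modulus at most $1$ for $|z|<\rho$. For real $z$, it has modulus at most $1$ for every $Y$. The symmetry of $Y$ makes $F$ real on the real axis. The error bound follows from $\mathbb P[|Y|>\epsilon]\le2e^{-(d-1)\epsilon^2/2}$ (Ball, 1997). ∎

**Lemma 3.** *Let $G$ be analytic and bounded by $\Lambda$ on $|\operatorname{Im}\zeta|<\pi/4$, odd, and real on $\mathbb R$. For each $\sigma>0$, there is an odd entire function $f$ of exponential type at most $\sigma+2$, real on $\mathbb R$, with $|f-G|\le2\Lambda e^{-\pi\sigma/4}$ on $\mathbb R$.*

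*Proof.* Let $f$ be the convolution of $G$ with $\frac{\sin\sigma s}{\pi s}\big(\frac{\sin s}s\big)^2$. It has the stated type and symmetries.

Move the contour in $s$ to $\operatorname{Im}s=-v$, where $0<v<\pi/4$. Split $\sin\sigma s$ into exponentials, and move the term containing $e^{i\sigma s}$ to $\operatorname{Im}s=v$. The residue at $0$ is the value of $G$. The two remaining integrals total at most
$$\frac{\Lambda e^{-\sigma v}\cosh^2v}{\pi}\int_{\mathbb R}\frac{ds}{(s^2+v^2)^{3/2}}=\frac{2\cosh^2v}{\pi v^2}\,\Lambda e^{-\sigma v}.$$
Letting $v\uparrow\pi/4$ proves the claim. ∎

For the next lemma, let $W=(w,w')$ be a uniformly random orthonormal pair. For $s$ in the open unit disc of $\mathbb R^2$, let $\mu_{W,s}$ be uniform on $\{x\in S:(w\cdot x,w'\cdot x)=s\}$. Put
$$Q=\{s:s_1,s_2>\gamma\}\cup\{s:s_1,s_2<-\gamma\},\qquad s^\pm=\pm(2\gamma,-2\gamma).$$

**Lemma 4.** *There is a universal $C_0\ge1$ such that the following holds. Let $k\ge\max\{1,\ln(1/\gamma)\}$, $\gamma k\le1/900$ and $d\ge C_0k$. Let $\|a(W)\|,\|\phi(x)\|\le1$, and put $p(s)=\mathbb E_W\mathbb E_{x\sim\mu_{W,s}}\langle a(W),\phi(x)\rangle$. If $|p|\le\epsilon$ on $Q$ for some $\epsilon\ge e^{-k}$, then*

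1. *$|p(s^+)-p(s^-)|\le C_0\gamma k\epsilon$;*
2. *$|\mathbb E_W\mathbb E_{x\sim\mu}\langle a(W),\phi(x)\rangle|\le4\epsilon e^{k/4}$.*

*Proof.* Fix $r\in[\gamma,1/100]$ and a line of slope $2$ or $1/2$ within distance $r$ of the origin. Write it as
$$s(t)=un+t\sqrt{1-u^2}\,q,$$
where $n,q$ are orthonormal, $|u|\le r$, and $q$ has positive coordinates. These coordinates are at least $1/\sqrt5$, so $s(t)\in Q$ for $|t|\ge6r$.

We first apply Lemma 2 along this line. Let $O$ be a uniformly random orthogonal matrix. Independently, let $(v,\tilde x)$ be a uniform pair of unit vectors orthogonal to the basis vector $e_d$, with $v\cdot\tilde x=t$. Then
$$w=O(n_1e_d+q_1v),\quad w'=O(n_2e_d+q_2v),\quad x=O\big(ue_d+\sqrt{1-u^2}\,\tilde x\big)$$
have the joint law that defines $p(s(t))$. Regard $a(W)$ and $\phi(x)$ as square-integrable functions of $O$. They are then Hilbert-valued maps of $v$ and of $\tilde x$ respectively, with norms at most $1$. Lemma 2, in dimension $d-1$ with $\rho=1/2$, gives $F$ with $|F|\le1$ and $|F(t)-p(s(t))|\le e^{-2k}$.

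Put $G(\zeta)=F(\frac12\tanh\zeta)$. Then $|G|\le1$ on the strip $|\operatorname{Im}\zeta|<\pi/4$, and $|G|\le2\epsilon$ on the real rays $|\zeta|\ge13r$. Off these rays, the function
$$H(\zeta)=\operatorname{Re}\sqrt{(13r)^2-\zeta^2}$$
is harmonic and at least $|\operatorname{Im}\zeta|$. So $\ln|G|-\ln(2\epsilon)-\frac{4k}\pi H$ is subharmonic and bounded above on the slit strip, with upper limit at most $0$ at each finite boundary point. By the Phragmén–Lindelöf principle, it is at most $0$. Therefore
$$|G(\zeta)|\le2\epsilon e^{24kr}\qquad(|\zeta|\le13r).$$

Points of the line with norm at most $r$ correspond to $|\zeta|\le3r$, and $s\mapsto\zeta$ is $3$-Lipschitz there. For any two such points $s,s'$, the last bound and Cauchy's estimate give
$$|p(s)|\le3\epsilon e^{24kr},\qquad|p(s)-p(s')|\le\frac{\epsilon e^{24kr}}r\|s-s'\|+2e^{-2k}.\tag{6}$$

For part 1, take $r=1/(100k)\ge9\gamma$. Join $s^+$ to $(6\gamma,6\gamma)$, and that point to $s^-$. These segments have slopes $2$ and $1/2$ and lengths below $9\gamma$. Apply (6) to each, using $e^{-2k}\le\gamma\epsilon$.

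For part 2, the expectation equals $\mathbb E\,p(s)$, where $s$ consists of two coordinates of a uniform point of $S$. Apply (6) with $r=1/100$. Outside this radius, use $|p|\le1$ and $\mathbb P[\|s\|>1/100]\le e^{-k}$, which holds for large $C_0$. ∎

## Appendix F. Proof of Theorem 5

**Lemma 5.** *For each $\delta\in(0,1)$ there is $C$ such that the following holds for $\gamma\le1/C$, $0<\xi\le\gamma^C$ and $d\ge C\ln(1/\xi)$. For every Borel $\phi$ on $S$ with $\|\phi\|\le1$, there are finitely supported $P_\pm$ on $S$ with $\|\mathbb E_{P_+}\phi-\mathbb E_{P_-}\phi\|\le\xi$ and cost at most*
$$\nu=\frac{1+\delta}{2\alpha(\tau_1)},\qquad\tau_1=(1+\delta)\frac4\pi\gamma\ln\frac1\xi.$$

*Proof.* If $\nu\ge1/2$, take both distributions to be the point mass at $w$. Otherwise, put $\kappa_0=\nu/(1-\nu)$, so that $(1+\delta)\kappa(\tau_1)\le\kappa_0<1$.

Suppose the lemma fails. For each $w$, the vectors $\mathbb E_{P_+}\phi-\mathbb E_{P_-}\phi$ arising from pairs of cost at most $\nu$ form a convex set at distance at least $\xi$ from $0$. So some unit vector $a$ has inner product at least $\xi$ with all of them. On $S$, put
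$$h=\langle a,\phi\rangle,\qquad u_+=\inf_{w\cdot x>\gamma}h(x),\qquad u_-=\sup_{w\cdot x<-\gamma}h(x).$$
Consider pairs of cost zero, and pairs in which one distribution places mass $2\nu$ at an arbitrary point. They give
$$u_+-u_->\xi/2,\qquad(1-2\nu)u_++2\nu\inf h>u_-,\qquad u_+>(1-2\nu)u_-+2\nu\sup h.$$
These conditions are open in $a$. For fixed $a$, the functions $u_\pm$ are semicontinuous in $w$. Choosing the first suitable $a$ from a countable dense set of unit vectors therefore makes the choice Borel.

Define
$$h_w=\kappa_0\,\frac{2h-u_+-u_-}{u_+-u_-}.$$
By the three inequalities, $|h_w|\le1$, and $yh_w(x)\ge\kappa_0$ whenever $y\,w\cdot x>\gamma$. Up to an additive constant, $h_w$ is linear in $\phi$ with coefficient norm at most $\Lambda=4/\xi$.

Let $p(t)$ be the odd part of $\mathbb E[h_w(x)\mid w\cdot x=t]$. The additive constants disappear from $p$. We have $|p|\le1$, and $p\ge\kappa_0$ on $(\gamma,1)$. Apply Lemma 2 with $\rho=1-\delta/8$ and take odd parts. For large $C$, this gives an odd $F$ with $|F|\le\Lambda$ that is within $\gamma^2$ of $p$ on $(-\rho,\rho)$.

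Next apply Lemma 3 to $G(\zeta)=F(\rho\tanh\zeta)$, with $\sigma=\frac4\pi\ln(2\Lambda/\gamma^2)$. The resulting $f$ satisfies $|f|\le1+2\gamma^2$ on $\mathbb R$. It also satisfies $f\ge\kappa_0-2\gamma^2$ on $[\gamma',\infty)$, where $\gamma'=\operatorname{artanh}(\gamma/\rho)$.

For large $C$, we have $(\sigma+2)\gamma'\le\tau_1$. So $f(\gamma'u)/(1+2\gamma^2)$ is admissible in Definition 5, and
$$\kappa(\tau_1)\ge\kappa_0-4\gamma^2\ge(1+\delta)\kappa(\tau_1)-4\gamma^2.$$
Since $\kappa(\tau_1)\ge\gamma/4$, this is impossible for $\gamma<\delta/16$. ∎

**Proof of Theorem 5.** We apply Lemma 5 with $\delta'=\delta/10$.

If $\mathcal H$ has norm at most $\sqrt m$, take $\xi=\gamma^3/\sqrt m$. This gives a matching pair with slack $\gamma^3$.

Now suppose that $\mathcal H$ has dimension at most $m$, with feature vector $\phi$. Let $K=\operatorname{conv}(\phi(S)-\phi(S))$. By John's theorem (Ball, 1997), its span has a Euclidean norm whose unit ball contains $K$, while $K$ contains the open ball of radius $1/\sqrt m$. Apply Lemma 5 to $\phi-\phi(x_0)$, for a fixed $x_0\in S$, with $\xi=\gamma^2/(2\sqrt m)$.

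The difference of the resulting means lies in $\gamma^2K$. So it equals $\gamma^2(\mathbb E_{Q_-}\phi-\mathbb E_{Q_+}\phi)$ for some finitely supported $Q_\pm$. Replace $P_\pm$ by $(P_\pm+\gamma^2Q_\pm)/(1+\gamma^2)$. This makes the slack zero and adds at most $\gamma^2$ to the cost.

In both cases, $\tau_1\le(1+\delta)\tau$ for large $C$. The cost is thus at most $(1+\delta')\nu_*+\gamma^2$, where
$$\nu_*=\frac1{2\alpha((1+\delta)\tau)}\ge\frac\gamma8.$$

For part 1, draw $y$ uniformly and $x$ from $P_y$. The cost bounds $\mathrm{OPT}_\gamma$. For $s\in\partial\Phi(0)$, convexity gives
$$\mathcal R_\Phi(h)\ge\Phi(0)+\tfrac s2\big(\mathbb E_{P_+}h-\mathbb E_{P_-}h\big),$$
which proves the claim.

For part 2, note that $\mathcal C_\Phi(\cdot,t)$ has a unique minimizer for all but countably many $t\in(1/2,1)$. Indeed, if two of these functions were constant on a common interval of positive numbers, then $\Phi(-\,\cdot)$ would be constant there. This contradicts $\Phi'(0)<0$.

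Choose such a $t<(1+\delta')/2$, depending only on $\Phi$ and $\delta$. Apply Theorem 2 with $\lambda=\delta'\gamma/8$. Then
$$\mathrm{OPT}_\gamma\le(1+\delta')\big((1+\delta')\nu_*+\gamma^2\big)+\delta'\nu_*\le(1+\delta)\nu_*.$$
The slack is at most $\gamma^3$. The denominator in Theorem 2 is at least a positive multiple of $\gamma$, and at least $\beta>0$ in the strictly convex case. All the claims follow for large $C$. ∎

## Appendix G. Proof of Theorem 6

The correction in Appendix F places mass at arbitrary points. A twin witness may be corrected only where the two halfspaces agree. We prepare for this by normalizing the features.

**Lemma 6.** *Let $V$ be a space of bounded Borel functions on $S$, of dimension at most $m$. There are Borel maps $\omega:S\to[0,1]$ and $\phi:S\to\mathbb R^n$, with $n\le m$, such that*
$$\mathbb E_\mu\omega\ge0.9,\qquad\|\phi\|\le1,\qquad\mathbb E_\mu\phi\phi^\top=\frac{I}{80m^2},$$
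*and $\omega h$ is a linear function of $\phi$ for every $h\in V$.*

*Proof.* Put $\theta=1/(20m)$ and $\epsilon=\theta/(4m)$. Start with $G=S$. Whenever the support in $G$ of some $h\in V$ is nonempty and has measure below $\theta$, remove that support. Each removal lowers the dimension of $V|_G$. The process therefore stops with $\mu(G)\ge19/20$.

Let $\chi:G\to\mathbb R^n$ list a basis of $V|_G$. If $n=0$, take $\omega=\mathbb 1_G$. Otherwise, compactness of the unit sphere gives $c>0$ such that $\mu\{x\in G:|u\cdot\chi(x)|>c\}>\theta/2$ for all unit $u$. For invertible $A$, let
$$J(A)=\int_G\ln(1+\|A\chi\|^2)\,d\mu-2\epsilon\ln|\det A|.$$
If $s_1\ge\dots\ge s_n$ are the singular values of $A$, then
$$J(A)\ge\frac\theta2\ln(1+c^2s_1^2)-2\epsilon\sum_i\ln s_i.$$
Since $2\epsilon n\le\theta/2$, this tends to infinity if $s_1\to\infty$, or if $s_1$ stays bounded and $s_n\to0$. So $J$ has a minimizer $A$.

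Put $\omega=\mathbb 1_G(1+\|A\chi\|^2)^{-1/2}$ and $\phi=\omega A\chi$, both zero off $G$. Stationarity of $J$ gives $\mathbb E_\mu\phi\phi^\top=\epsilon I$. Taking traces gives $\mathbb E_\mu\omega\ge\mathbb E_\mu\omega^2=\mu(G)-\epsilon n\ge0.9$. ∎

**Proof of Theorem 6.** Put $k=4\ln(m/\gamma)$, $\xi=e^{-k}$ and $\lambda=4C_0\gamma k$. For large $C$, Lemma 4 applies and $\lambda\le1/24$.

Let $\phi$ be the kernel feature map, or the map from Lemma 6 in the finite-dimensional case. Define
$$A_W=\{x\in S:(w\cdot x,w'\cdot x)\in Q\},\qquad v_W=\mathbb E_{\mu_{W,s^+}}\phi-\mathbb E_{\mu_{W,s^-}}\phi,$$
$$\operatorname{osc}_W(a)=\sup_{x,x'\in A_W}\langle a,\phi(x)-\phi(x')\rangle.$$
Since $Q$ is open, suprema and infima over $A_W$ are semicontinuous in $W$. As in Lemma 5, the selections below can be made Borel by using countable dense sets.

**Step 1: an approximate witness.** Let $\mathcal B_1$ be the set of $W$ for which some $a$ satisfies
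$$\langle a,v_W\rangle>\lambda\operatorname{osc}_W(a)+\xi\|a\|.$$
On $\mathcal B_1$, choose such an $a(W)$, scaled so that the right side equals $1$. Elsewhere put $a(W)=0$. Let $b(W)=-\inf_{A_W}\langle a(W),\phi\rangle$.

The maps $\xi(a,b)/\sqrt2$ and $(\phi,1)/\sqrt2$ have norms at most $1$. Their function $p$ satisfies $|p|\le\xi/(2\lambda)$ on $Q$, and $p(s^+)-p(s^-)\ge\frac\xi2\mathbb P[\mathcal B_1]$. Part 1 of Lemma 4 gives
$$\mathbb P[\mathcal B_1]\le C_0\gamma k/\lambda=1/4.$$

For $W\notin\mathcal B_1$, the separation theorem shows that $v_W$ is within distance $\xi$ of $\lambda\operatorname{conv}(\phi(A_W)-\phi(A_W))$. Approximate the two means in $v_W$ by finitely supported distributions $N_\pm$ on the supports of $\mu_{W,s^\pm}$. We obtain finitely supported $P,P'$ on $A_W$ such that
$$\psi_0=\tfrac12(N_+-N_--\lambda P+\lambda P')\quad\text{satisfies}\quad\Big\|\sum\psi_0\phi\Big\|\le\xi,\qquad\sum\psi_0=0.$$
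In the kernel case, $\psi_0$ is a twin witness with cost $\lambda$ and slack $\sqrt m\,\xi\le(\gamma/m)^3$. Theorem 3 completes that case.

**Step 2: an exact witness.** Now let $\phi$ and $\omega$ come from Lemma 6. Let $\mathcal B_2$ be the set of $W$ for which some unit vector $a(W)$ satisfies
$$\sup_{A_W}\langle a(W),\phi\rangle^2<e^{-k}.$$
Apply part 2 of Lemma 4 to $\mathbb 1_{\mathcal B_2}\,a\otimes a$ and $\phi\otimes\phi$, with $\epsilon=e^{-k}$. This gives
$$\frac{\mathbb P[\mathcal B_2]}{80m^2}\le4e^{-3k/4}=4(\gamma/m)^3,$$
so $\mathbb P[\mathcal B_2]\le1/4$.

Let $\mathcal B_3$ be the set of $W$ for which $\omega$ has mean below $1/2$ under $\frac12(\mu_{W,s^+}+\mu_{W,s^-})$. The average of this measure over $W$ is $\mu$. Markov's inequality, applied to $1-\omega$, gives $\mathbb P[\mathcal B_3]\le1/5$.

Fix $W$ outside all three sets. Construct $\psi_0$ as in Step 1, also approximating the means of $\omega$, so that
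$$M:=\tfrac12\big(\mathbb E_{N_+}\omega+\mathbb E_{N_-}\omega\big)\ge\tfrac13.$$
Since $W\notin\mathcal B_2$, the convex hull of $\pm\phi(A_W)$ contains the open ball of radius $e^{-k/2}$. We can therefore add to $\psi_0$ a finitely supported signed measure on $A_W$, of total variation at most $2e^{-k/2}\le\lambda$, so that the result $\psi_1$ satisfies $\sum\psi_1\phi=0$.

By Lemma 6, $\psi=\omega\psi_1/M$ satisfies $\sum\psi h=0$ for every $h\in\mathcal H$. After discarding its zeros, it is a twin witness with slack $0$ and cost at most $6\lambda\le1/4$. Theorem 3 completes the proof. ∎
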